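# A Sharp Run-Length Threshold for Continuous-Time Jump Sampling of Lattice Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many jumps Lanterman's conditional-Gibbs sampler needs on the space of simply connected lattice shapes. The setting is an $n\times n$ Poisson image with two known, distinct intensities and a true shape drawn from the uniform prior. After a sufficient burn-in of $e^{O(n)}$ jumps from any start, the required run length is $\exp(D\pm O(n))$, where $D$ is a relative entropy that with high probability has order $n^2$. In runs shorter than $e^{(1-\delta)D}$, every weighting of the visited shapes gives pixel probabilities whose mean squared error is bounded away from zero. The same holds throughout a one-parameter family of jump rates, except for square-root rates, for which $e^{O(n)}$ jumps suffice.

## 1. Introduction

Lanterman (2004) proposed to describe clutter in automatic target recognition by *blobs*, which are connected sets of pixels with connected complement. He found a Metropolis–Hastings sampler with uniform proposals very slow, and ran his examples with a continuous-time conditional-Gibbs process. This process jumps to each neighboring blob at a rate equal to that blob's posterior probability. The computer skips the waiting and weights each state by its holding time, so the cost is the number of jumps. His paper does not bound that number.

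Later work gives reasons for concern. Zanella (2020) observed that proposals weighted by the target are roughly reversible for its *square*, and that square-root weights remove the mismatch. Zhou and Smith (2022) studied the family of rates used below, and showed on a one-dimensional example that exponents above one half can be very slow. For independent samples, Chatterjee and Diaconis (2018) showed that the sample size needed for importance sampling is about the exponential of a relative entropy. We borrow their truncation argument.

Our first goal is a lower bound for the blob sampler on data from its own model. Assume that the two intensities are known and distinct, and that the true blob is drawn from the uniform prior. We show that the sampler needs $e^{\Omega(n^2)}$ jumps after burn-in, at every contrast. Neither the starting point nor a change of weights helps (Theorem 4).

Our second goal is to show how much can be recovered. We locate the threshold within a factor $e^{O(n)}$. Exactly one member of the family of rates avoids the lower bound, and it needs only $e^{O(n)}$ jumps (Theorem 5).

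### 1.1. A Simple Example of the Trouble

Take Lanterman's intensities, 40 on the object and 20 on the background. An unconstrained pixel with count 30 belongs to the object with posterior probability 0.69. Squaring the posterior raises this to 0.83.

With $N$ such pixels, the visited states therefore have about 83% of them switched on. The holding times can restore the correct 69% only after the run has visited states with that proportion. This should take about $e^{0.06N}$ jumps.

### 1.2. Two Kinds of Cost

To make this reasoning rigorous for blobs, we must control two costs.

The first is the cost of the mismatch. The topological constraint can freeze most pixels, so we must show that a typical blob has order $n^2$ free ones. This is a pattern theorem in the spirit of Kesten (1963), proved in Section 6.

The second is the cost of mixing, which must be shown to be far smaller. Frieze and Pegden (2022) obtained mixing time $e^{O(n)}$ for partitions of the grid into many pieces of bounded size. For two pieces, they and Najt et al. (2019) constructed planar graphs on which mixing takes time exponential in the number of vertices. Baryshnikov and Onaran (2024) proved irreducibility for a related dynamics in the plane.

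We need a bound on the full grid with weights that vary from pixel to pixel. Section 5 obtains it by deforming any blob into any other, with only $O(n)$ pixels out of place at a time.

## 2. Blobs and Their Local Moves

Let $P=\{1,\dots,n\}^2$, with $n$ large throughout. The *frame* $F$ consists of the first and last rows and columns. The other pixels of $P$ are *interior*. Paths and components are defined through edge neighbors. Distances are in the maximum norm, and two pixels *touch* if their distance is at most 1.

**DEFINITION 1.** A *blob* is a set $A\subset P$ such that $A$ and $P\setminus A$ are nonempty and connected. The set of blobs is $\mathcal B$. Two blobs are neighbors, written $A\sim A'$, if they differ in one pixel. A *deformation* is a sequence of blobs in which consecutive ones are neighbors.

This is Lanterman's state space without the two constant patterns.

We also need general *pictures* $Y\subset P$. Pixels of $Y$ are black, and all other pixels of $\mathbb Z^2$ are white. A picture is *regular*, or well-composed (Latecki et al., 1995), if no $2\times2$ block is a checkerboard. Touching pixels of one color then lie in one component.

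Every blob is regular and meets $F$ in an arc, possibly empty or all of $F$. Conversely, a regular picture with one component of each color is a blob if it meets $F$ in an arc other than $F$.

**DEFINITION 2.** The *ring* of a pixel or domino is the cycle of 8 or 10 pixels around it. In a regular picture:

- A pixel is *simple* if its ring has exactly two color changes and both colors occur among its edge neighbors.
- A *tip* is a pixel with exactly one edge neighbor of its own color. Every tip is simple.
- A *bridge* is a one-colored pixel or domino whose ring has exactly four color changes, and whose flipping leaves the picture regular.

We use two standard facts of planar topology.

**(F1)** Flipping a simple pixel preserves regularity. It creates, destroys, splits and merges no component. Flipping an interior simple pixel of a blob gives a blob.

**(F2)** Suppose a white bridge is blackened. If the two black arcs of its ring lie in different components, these merge, and the number of white components is unchanged. Otherwise the number of black components is unchanged, and one white component splits into two, each containing one white arc. The same holds with the colors exchanged.

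**LEMMA 1.** *If $A\subset B$ are blobs, some deformation from $A$ to $B$ only adds pixels.*

*Proof.* Suppose $A\ne B$. Contract $A$ to a vertex $s$ and $P\setminus B$ to a vertex $t$, and add the edge $st$. The resulting graph is 2-connected, because $P\setminus A$ and $B$ are connected and the grid is 2-connected.

By Lempel et al. (1967), such a graph has an ordering from $s$ to $t$ in which every other vertex has both an earlier and a later neighbor. All initial and final segments are then connected. Add the pixels in this order. ∎

## 3. The Likelihood Model

Fix distinct intensities $\lambda_0,\lambda_1>0$. Given the true blob $T$, the counts $y_p$ are independent Poisson variables, with mean $\lambda_1$ on $T$ and $\lambda_0$ elsewhere. For $\beta>0$, put

$$h_p=y_p\ln\frac{\lambda_1}{\lambda_0}-(\lambda_1-\lambda_0),\qquad H(A)=\sum_{p\in A}h_p,\qquad \pi_\beta(A)\propto e^{\beta H(A)}\quad(A\in\mathcal B).$$

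Then $\pi=\pi_1$ is the posterior for the uniform prior. Writing $\pi(f)$ for the mean of $f$, define

$$\ell(A)=\ln\frac{\pi(A)}{\pi_\beta(A)}=\text{const}-(\beta-1)H(A),\qquad D=\pi(\ell).\tag{1}$$

Thus $D$ is the relative entropy of $\pi$ with respect to $\pi_\beta$.

A *random scene* consists of a uniform $T\in\mathcal B$ and its counts. In a random scene, the law of $T$ given the counts is $\pi$. Using this to pass from the true blob to the posterior is the familiar Nishimori argument.

## 4. Background on Jump Processes

### 4.1. A Family of Samplers

Consider the jump rates

$$q(A,A')=\pi(A')^{\beta/2}\,\pi(A)^{\beta/2-1},\qquad A'\sim A.\tag{2}$$

Every $\beta$ gives a process reversible for $\pi$. Lanterman's sampler is $\beta=2$, and the square-root sampler is $\beta=1$.

Let $q(A)=\sum_{A'\sim A}q(A,A')$. The successive states form the *jump chain*. It is reversible for

$$\mu(A)\propto\pi(A)q(A)\propto\pi_\beta(A)\sum_{A'\sim A}\left(\frac{\pi(A')}{\pi(A)}\right)^{\beta/2}.\tag{3}$$

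It has period two, since every jump changes the parity of the area.

From states $\xi_1,\dots,\xi_k$, the sampler estimates $\pi(f)$ by the time average

$$\hat f=\frac{\sum_j E_jf(\xi_j)/q(\xi_j)}{\sum_jE_j/q(\xi_j)},\tag{4}$$

where the $E_j$ are independent standard exponential variables. Everything below also holds with $E_j=1$.

### 4.2. Spectral Estimates

**THEOREM 1** (Jerrum and Sinclair, 1989; Levin and Peres, 2017, Chs. 12–13). *Let $M$ be an irreducible finite chain, reversible for $\mu$, with second largest eigenvalue $1-\gamma$.*

*(a) We have $\gamma\ge\Phi^2/2$, where $\Phi$ is the minimum of $\mu(\mathcal S)^{-1}\sum_{x\in\mathcal S,\,x'\notin\mathcal S}\mu(x)M(x,x')$ over sets with $0<\mu(\mathcal S)\le1/2$.*

*(b) In stationarity, the average of a function $g$ over $k$ consecutive states has variance at most $2\mu(g^2)/(k\gamma)$.*

Suppose also that $M$ has period two and more than two states. Its spectrum is then symmetric, and the spectral expansion gives

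$$M^j(x,x')/\mu(x')\le2+(1-\gamma)^j/\min\mu.\tag{5}$$

## 5. Deforming One Blob into Another

Constants in this section and the next are absolute.

### 5.1. Building a Bridge

We first join two components by local changes. Madras (1995) joins lattice polygons in a related way, but he can translate one of them to make room, and we cannot.

**LEMMA 2.** *Let $U$ be a black component of a regular picture. Suppose that a pixel $g$ does not touch $U$, but its edge neighbor $g'$ does. Then some $u\in U$ has a white edge neighbor $w$ that touches both $g$ and $g'$ and lies in the bounding box of $g$ and $u$. This $w$ is simple unless it touches another black component.*

*Proof.* Take $g=(0,0)$ and $g'=(1,0)$. If $(2,0)\in U$, let $u=(2,0)$ and $w=(1,0)$.

Otherwise we may assume $(2,1)\in U$. If $(0,2)\in U$, let $u=(0,2)$ and $w=(0,1)$. If not, let $u=(2,1)$ and $w=(1,1)$.

In each case the pixels of $U$ in the ring of $w$ form one arc, which contains $u$ and misses another edge neighbor of $w$. In the last case this uses regularity: $(1,2)\in U$ forces $(2,2)\in U$. ∎

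**LEMMA 3.** *Let $Y$ be regular, with no one-pixel black component. Let $\Gamma$ be a path in $P$ from a black component $U$ to another one, with white inner pixels. After a sequence of simple flips, there is a white bridge whose black arcs lie in different components. The flipped pixels, the bridge and their rings lie within distance 5 of $\Gamma$. Moreover:*

*(i) The flips are additions to $U$ and at most two deletions of tips.*

*(ii) Every added pixel and every bridge pixel is joined to an inner pixel of $\Gamma$ by a chain of touching pixels, all white in $Y$ and within distance 5 of $\Gamma$. Every deleted tip has a white edge neighbor so joined.*

*(iii) Suppose the inner pixels of $\Gamma$ are interior, and $\Gamma$ has distance at least 20 from every color change along $F$. Then the flipped pixels and the bridge are interior.*

*Apart from (iii), the lemma also holds with the colors exchanged.*

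*Proof.* Say that two black pixels of different components *face* each other if they lie in one row or column at distance 2 or 3. The white pixels between them form a bridge. Indeed, we may assume that all pixels between them are white. Different components do not touch, so regularity leaves exactly one white arc on each side of the gap. Filling the gap creates no checkerboard.

Let $g$ be the first pixel of $\Gamma$ that does not touch $U$. Its predecessor $g'$ is a white inner pixel. Apply Lemma 2. If $w$ touches no other black component, add it to $U$ and repeat. Each repetition moves $g$ forward, so eventually $w$ touches a pixel $v$ of another component.

Choose coordinates with $u=(0,0)$ and $w=(0,1)$. We stop as soon as the following argument meets a facing pair. Thus $v\ne(0,2)$, and by reflection we may take $v=(1,2)$.

The pixel $(1,1)$ is white because it touches both components. The pixels $(1,0)$ and $(0,2)$ are white, since otherwise they would face $v$ and $u$, respectively.

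If $(2,0)$ and $(-1,2)$ are both white, then $\{(0,1),(1,1)\}$ is a bridge. Here we use regularity: $(2,1)$ is black only if $(2,2)$ is, and $(-1,1)$ only if $(-1,0)$ is.

Suppose $(2,0)$ is black. It lies in $U$, or it would face $u$. Then $(2,1)$ is white because it touches both components. Also $(2,2)$ is white, or it would face $(2,0)$. Since $v$ is not isolated, $(1,3)$ is black. There are two cases.

- **$(3,0)$ is black.** Then $(2,3)$, $(3,2)$ and $(3,3)$ are white. Otherwise the first would face $(2,0)$, the second would face $v$ or $(3,0)$, and the third would face $(1,3)$ or $(3,0)$. Hence $\{(2,1),(2,2)\}$ is a bridge.
- **$(3,0)$ is white.** Then $(2,0)$ is a tip, and we delete it. The component $U$ still contains $u$ and $(2,-1)$.

A black pixel at $(-1,2)$ is treated in the same way, after the half-turn that exchanges $u$ and $v$. If no bridge has been found by then, $\{(0,1),(1,1)\}$ has become one.

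The distance bound and (i) are clear. For (ii), each $w$ touches $g'$, and every gap used above contains or touches a white pixel already joined to $w$.

For (iii), the frame has a single color near each pixel of $\Gamma$. If that color is black, nearby frame pixels are neither white nor tips. If it is white, nearby black pixels are interior. Every added pixel and every bridge pixel then lies in the bounding box of two interior pixels. ∎

### 5.2. Moving a Link

We now change the point at which a large part of a blob is attached, without retracting that part. The construction adapts leaf exchanges in spanning trees (see Ziegler, 1988) to the pixel lattice. Its cuts are arranged by nested dissection (George, 1973).

**DEFINITION 3.** A *split* is a regular picture $Y$ with one white component and two black components, the *anchor* $R$ and the *free part* $Q$. We require that $Q\cap F=\emptyset$ and that $R\cap F$ is an arc of at least $n/2$ pixels. A *link* is a white bridge $a\subset P$ between $R$ and $Q$ such that $Y\cup a$ is a blob.

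The anchor is itself a blob, and every interior bridge between $R$ and $Q$ is a link.

Let $m\ge32$ be a power of two. An *$m$-line* is a row or column whose index is divisible by $m$. An *$m$-box* is a square $S$ of side $1024m$ whose lower left corner is in $P$.

- For $m=32$, put $\operatorname{Net}(S)=S\cap P$.
- For $m\ge64$, let $\operatorname{Net}(S)$ consist of the pixels of $P$ within distance $100m$ of $S$ and within distance 5 of an $m$-line.

In both cases $|\operatorname{Net}(S)|=O(m)$.

Let $\mathcal X_m$ consist of the unions of the nets of one 32-box, one 64-box, and so on up to one $m$-box. Put $\mathcal X=\mathcal X_m$ for the least $m$ with $1024m\ge n$. This family has $n^{O(\log n)}$ members, each of size $O(n)$.

**LEMMA 4.** *Let $a$ and $b$ be links of a split $Y$. There is a deformation from $Y\cup a$ to $Y\cup b$ in which each state agrees with $Y$ off $a\cup b\cup X$, for some $X\in\mathcal X$ depending on the state.*

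*Proof.* We show that if $Q$ lies in an $m$-box $S$, then $X$ can be taken in $\mathcal X_m$ with largest box $S$. We use induction on $m$ and, for fixed $S$, on $|Q|$.

If $m=32$, Lemma 1 takes us from $Y\cup a$ to $R$ and on to $Y\cup b$. Let $m\ge64$. If $Q$ has diameter below $512m$, it lies in an $(m/2)$-box and we are done. Assume otherwise, so that $n>512m$.

*Step 1: a third link.* Call an $m$-line *clear* if it is not part of the frame and has distance more than $3m$ from $a$, from $b$ and from both ends of $R\cap F$. At most 30 lines in each direction are not clear.

The set $Q$ meets at least 512 parallel $m$-lines, so it meets a clear one. The anchor has diameter at least $n/4-1>120m$. It therefore contains a path that starts in the ring of $a$ and stops on first reaching distance $60m$ from its start. This path also meets a clear line.

If these two lines are parallel, join them by a perpendicular clear line. One is available, because the $61m$-neighborhood of $S$ meets $P$ in a rectangle with sides at least $61m$. We obtain a path from $R$ to $Q$ along clear lines inside this rectangle.

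Pass to a subpath with white inner pixels, and apply Lemma 3 with $U=R$. This gives a split $Y'=R'\cup Q'$ with $Q'\subset Q$, and an interior link $d$. The link $d$ has distance more than $3m-5$ from $a$ and from $b$.

The flips and $d$ lie in $\operatorname{Net}(S)$. The flips remain simple when $a$ or $b$ is present. It is therefore enough to connect $Y'\cup a$ to $Y'\cup d$, since the same argument applies to $b$.

*Step 2: cutting the free part.* By (F2), the picture $Y'\cup a\cup d$ has two white components. The boundary of $Q'$ is a simple closed curve. Removing its contacts with $a$ and $d$ leaves two arcs $\alpha_1,\alpha_2$, each running from $a$ to $d$. They border different white components, because they end at the two white arcs of the ring of $d$.

Choose an $m$-line that separates $a$ from $d$ and has distance at least $m/2$ from both. Drawn through pixel centers, it crosses $\alpha_1$ an odd number of times. Some maximal run of $Q'$ on this line therefore has one end on $\alpha_1$ and the other on $\alpha_2$.

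Extend this run by one pixel at each end, and apply Lemma 3 to $Y'\cup a\cup d$ with the colors exchanged. By (ii), the flips change only $Q'$, say into $Q''$, and the resulting black bridge $e$ lies in $Q''$. By (i), at most two pixels have been added. Each was a white tip, so $Q''$ stays in the bounding box of $Q'$.

These flips and $e$ lie in $\operatorname{Net}(S)$. The flips are also simple in $Y'\cup a$ and in $Y'\cup d$. Put $Y''=R'\cup Q''$.

Applied to $Y''$, (F2) shows that $Q''\setminus e$ has two components. Applied to $Y''\cup a\cup d$, it shows that removing $e$ leaves that picture connected. Hence $a$ attaches to one component, $Q_1$, and $d$ attaches to the other, $Q_2$.

Both have at least two pixels, since $e$ is far from $a$ and $d$. Also $|Q_1|+|Q_2|\le|Q|+1$. Thus both are smaller than $Q$.

*Step 3: moving the pieces in turn.* Put $Z=Y''\setminus e$, and consider

$$Y''\cup a=Z\cup a\cup e\ \longrightarrow\ Z\cup a\cup d\ \longrightarrow\ Z\cup e\cup d=Y''\cup d.$$

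The first arrow exchanges the links $e,d$ of the split $Z\cup a$, whose free part is $Q_2$. The second exchanges the links $a,e$ of the split $Z\cup d$, whose free part is $Q_1$.

The induction hypothesis, with the same box $S$, supplies both deformations. Finally, undo the flips of Step 2. Since $Z$ agrees with $Y$ off $\operatorname{Net}(S)$ and $d,e\subset\operatorname{Net}(S)$, every state has the required form. ∎

We will use the lemma as follows. Let $a$ be a link of a split $Y$. Let $\Gamma$ be a path from $R$ to $Q$ with interior inner pixels, at distance at least 20 from $a$ and from the ends of $R\cap F$. Lemma 3 builds a second link near $\Gamma$, and Lemma 4 exchanges $a$ for it.

We call this *relinking along $\Gamma$*. The resulting blob agrees with $Y$ except at interior pixels within distance 5 of $\Gamma$.

### 5.3. Sweeping Across the Image

For $0\le t\le n$, the *splice* $\sigma_t(A,B)$ is the picture equal to $B$ in columns up to $t$ and to $A$ in the others.

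Let $\mathcal W$ consist of all unions of the following four sets:

- the *border zone*, meaning the pixels within distance 100 of $F$;
- 201 consecutive columns;
- two further columns;
- a member of $\mathcal X$.

Then

$$|\mathcal W|\le n^{O(\log n)},\qquad |W|=O(n)\quad(W\in\mathcal W).\tag{6}$$

**THEOREM 2.** *For any blobs $A$ and $B$, there is a deformation from $A$ to $B$ in which every state agrees with some splice $\sigma_t(A,B)$ off a member of $\mathcal W$. Also, every splice agrees with some blob off a member of $\mathcal W$.*

*Proof. Stage 1: the frame.* We deform $A$ into a blob $A^*$ that meets $F$ exactly in the bottom row.

If $A$ misses $F$, add the vertical segment from a lowest pixel of $A$ down to the frame. If $A$ contains $F$, do the same to its complement. Now both colors occupy an arc of $F$.

Suppose the black arc has more than $n$ pixels. Let $q$ be either of its end pixels, and let $q'$ be the next one. If $q$ is a corner, it is a tip and can be deleted.

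Otherwise take $q=(0,0)$ and $q'=(0,-1)$, with the interior on the right. By regularity, $q$ is simple, and can be deleted, unless $(1,0)$ is black and $(1,-1)$ is white. In that case $q'$ is not a corner, and $\{q,q'\}$ is a bridge. It is a link of the split that its removal leaves.

Consider the circuit of pixels at distance 30 from $F$.

- If the free part misses the circuit, it lies in the border zone. Retract it and its link by Lemma 1.
- Otherwise, start at a pixel of the black arc at distance at least 100 from its ends and from the corners. Go inward to the circuit, and follow the circuit to the free part. Relink along this path.

So we can shorten the arc at either end by one or two pixels, and a two-pixel step never removes a corner. By passing to the complement, we can do the same to the white arc.

Repeatedly shorten the longer arc at its clockwise end. The lengths come within four of each other, after which both arcs travel around the frame. At some time the black arc contains the bottom row. Shorten it to that row.

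Every state of this stage agrees with $A$ off the border zone, one column and a member of $\mathcal X$. For $A^*$ itself, no member of $\mathcal X$ is needed.

*Stage 2: erasing columns.* For $2\le t\le n-50$ we construct blobs $A_t$, beginning with $A_2=A^*$. Each meets $F$ in the bottom row, has no other black pixel left of column $t$, and agrees with $A^*$ beyond column $t+35$.

Suppose column $t$ still has a black pixel above the bottom row, and let $q$ be the highest. By regularity, $q$ is simple unless its right and lower neighbors are black and its lower right diagonal neighbor is white. In that case the pixel $e$ below $q$ is interior and has white left and right neighbors. So $e$ is a tip or a bridge.

Delete a simple $q$ or a tip $e$. If $e$ is a bridge, it is a link of a split. When the free part misses column $t+30$, retract it and $e$ by Lemma 1. Otherwise relink along that column, starting from the bottom row.

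Each operation reduces the number of black pixels in column $t$. Its lasting changes lie in columns $t,\dots,t+35$. Repeating gives $A_{t+1}$.

The mirror construction, applied to $B^*$, gives blobs $B^u$ for $51\le u\le n-1$. Above the bottom row, $B^u$ has no black pixel right of column $u$.

*Stage 3: combining the two.* For $54\le t\le n-50$, put $Z_t=B^{t-3}\cup A_t$. Its two parts share the bottom row and are otherwise separated by two white columns. So $Z_t$ is a blob.

For the same reason, adding the left part preserves every simple pixel, split and link used in Stage 2 on the right. It merely enlarges the anchor. The same is true with left and right exchanged.

We can therefore pass from $Z_t$ to $B^{t-3}\cup A_{t+1}$ by the operations for $A$. We then reach $Z_{t+1}$ by the reversed operations for $B$. Lemma 4 is applied to the combined picture each time. All these states agree with $\sigma_t(A,B)$ off a member of $\mathcal W$.

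Stages 1 and 2 join $A$ to $A_{54}$, and Lemma 1 joins $A_{54}$ to $Z_{54}$. These states agree with $A=\sigma_0(A,B)$ off a member of $\mathcal W$. The passage from $Z_{n-50}$ to $B$ is similar.

For the last assertion, use $Z_t$ when it is defined, and $A$ or $B$ otherwise. ∎

The complementary-state argument of Jerrum and Sinclair (1989) now gives an isoperimetric inequality.

**COROLLARY 1.** *Let $g_p$ be real numbers, and let $\nu(A)\propto\exp\sum_{p\in A}g_p$ on $\mathcal B$. Put $K=\max_{W\in\mathcal W}\sum_{p\in W}|g_p|$. For every $\mathcal S\subset\mathcal B$,*

$$\sum_{A\in\mathcal S,\ A'\notin\mathcal S,\ A\sim A'}\min\{\nu(A),\nu(A')\}\ \ge\ e^{-Cn-2K}\,\nu(\mathcal S)\,\nu(\mathcal S^c).$$

*Proof.* Fix a deformation from Theorem 2 for each ordered pair of blobs. Suppose the one for $(A,B)$ visits $Z$, and that $Z$ agrees with $\sigma_t(A,B)$ off $W$. Choose a blob $Z'$ that agrees with $\sigma_t(B,A)$ off some $W'\in\mathcal W$. Then

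$$\nu(A)\nu(B)\le e^{2K}\nu(Z)\nu(Z').$$

Given $Z$ and $Z'$, the pair $(A,B)$ is determined by $t$, $W$, $W'$ and the colors of $A$ and $B$ on $W\cup W'$. By (6), there are at most $e^{Cn}$ possibilities. Summing over $Z'$, the pairs whose deformation visits $Z$ have total weight at most $e^{Cn+2K}\nu(Z)$.

Each deformation from $\mathcal S$ to $\mathcal S^c$ uses an edge leaving $\mathcal S$, and so visits the lighter endpoint of that edge. Sum over these edges. ∎

## 6. A Typical Blob Has Many Free Pixels

Write $\operatorname{Sim}(A)$ for the set of interior simple pixels of $A$.

**THEOREM 3.** *There are $c,\delta_0>0$ such that all but a fraction $e^{-cn^2}$ of blobs satisfy $|\operatorname{Sim}(A)|\ge\delta_0n^2$.*

*Proof.* Call a white pixel of $P$ a *site* if it has a black edge neighbor.

*Most blobs have many sites.* Make the bottom row black and the top row white. In the other rows, make the columns numbered 0 modulo 3 black. Color arbitrarily the interior columns numbered 1 modulo 3, and leave the rest white. Every such picture is a blob, so $|\mathcal B|\ge2^{n^2/4}$.

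A blob is determined by one pixel's color and by the adjacent pairs of pixels that have different colors. Hence, for a small enough $\eta>0$, at most $2^{n^2/8}$ blobs have fewer than $\eta n^2$ sites.

In every other blob we can select $N=\lfloor\eta'n^2\rfloor$ sites, at distance more than 1100 from each other and from $F$. Here $\eta'>0$ is absolute.

*A local surgery.* Let $p$ be a selected site. We create a simple pixel near $p$, changing nothing beyond distance 500.

Whiten the $5\times5$ square centered at $p$. Make an exception for each corner whose two outside edge neighbors are black, and leave that corner unchanged. The picture stays regular, since every changed $2\times2$ block has two adjacent pixels of equal color. The white part of $P$ stays connected.

Every black component now meets the 24 pixels at distance 3 from $p$. Delete the components that do not reach distance 500. At least one remains, because there are black pixels near the other selected sites.

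For $j=1,\dots,23$, each remaining component meets the square circuit at distance $20j$ from $p$. If there are at least two components, apply Lemma 3 along an arc of that circuit and blacken the bridge.

At the end there is one black component. The frame and the number of white components have not changed, so the result is a blob.

Now $p$ touches no black pixel, but there is a black pixel at distance 3. Lemma 2, applied along a shortest path to it, gives a simple pixel within distance 4 of $p$.

*Counting.* Let $k=\lceil\delta_0n^2\rceil$. Let $\mathcal D$ be the set of blobs that have $N$ selected sites and fewer than $k$ interior simple pixels. For $A\in\mathcal D$ and any set $I$ of $k$ selected sites, perform the surgeries at $I$ in turn.

The result has $O(k)$ interior simple pixels, and each point of $I$ is within distance 4 of one of them. Given the result, there are thus $2^{O(k)}$ choices for $I$, and then $2^{O(k)}$ choices for $A$. Consequently

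$$|\mathcal D|\,(N/k)^k\le|\mathcal D|\binom Nk\le2^{Ck}|\mathcal B|.$$

For small enough $\delta_0$, this gives $|\mathcal D|\le2^{-k}|\mathcal B|$. ∎

## 7. The Cost of Sampling the Space of Blobs

From now on, constants may depend on $\lambda_0$, $\lambda_1$ and $\beta$.

### 7.1. Burn-In

**LEMMA 5.** *There is a constant $C_0$ such that, for every true blob, the following hold with probability at least $1-e^{-n}$ over the counts. We have $e^{-C_0n}\le\mu/\pi_\beta\le e^{C_0n}$. The jump chain has spectral gap $\gamma\ge e^{-C_0n}$. From every start, its law after $j\ge e^{C_0n}$ jumps is at most $3\mu$.*

*Proof.* The $h_p$ are independent, and $\mathbb Ee^{|h_p|}$ is bounded. By Markov's inequality and (6), with probability at least $1-e^{-n}$,

$$\sum_{p\in W}|h_p|\le Cn\qquad\text{for all }W\in\mathcal W.$$

Every column lies in some $W$. Hence $\max_p|h_p|\le Cn$ and $\sum_p|h_p|\le Cn^2$.

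The sum in (3) therefore lies between $e^{-O(n)}$ and $e^{O(n)}$, which proves the first claim. It also follows that the stationary flow of the jump chain from $A$ to a neighbor $A'$ is at least

$$e^{-O(n)}\min\{\pi_\beta(A),\pi_\beta(A')\}.$$

Corollary 1 with $\nu=\pi_\beta$, together with Theorem 1(a), gives $\gamma\ge e^{-O(n)}$. Finally $\min\mu\ge e^{-O(n^2)}$, so (5) gives the last claim. ∎

**DEFINITION 4.** A *run of length $k$* consists of $k$ consecutive states $\xi_1,\dots,\xi_k$ of the jump chain, after a burn-in of at least $e^{C_0n}$ jumps. The initial blob, the length of the burn-in and $k$ may all depend on the counts.

Since $\pi_\beta=\pi e^{-\ell}$, the conclusions of Lemma 5 imply, for every $u$,

$$\Pr\{\ell(\xi_j)\ge u\text{ for some }j\le k\}\le3k\,e^{C_0n-u}.\tag{7}$$

### 7.2. The Lower Bound

Lanterman summarizes a run by the weighted fraction of time that each pixel is on. This estimates $\theta_p=\pi\{A:p\in A\}$. We allow any estimate of the form

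$$\hat\theta_p=\sum_jw_j\mathbf 1\{p\in\xi_j\},\qquad w_j\ge0,\quad\sum_jw_j=1.\tag{8}$$

The weights may depend on the counts and on the whole run.

**THEOREM 4.** *Let $\beta\ne1$. There are $c,C>0$ such that, for each fixed $\delta\in(0,1)$, a random scene has the following properties with probability tending to 1.*

*(a) $cn^2\le D\le Cn^2$.*

*(b) For a run of length $k\le e^{(1-\delta)D}$, with probability at least $1-e^{-n}$, every estimate (8) satisfies*

$$\frac1{n^2}\sum_{p\in P}(\hat\theta_p-\theta_p)^2\ge c\,\delta^2.$$

*Proof.* (a) By Chebyshev's inequality, $\sum_ph_p^2=O(n^2)$ with probability tending to 1. The function $\ell$ is nonpositive somewhere, so (1) gives $D\le|\beta-1|\sum_p|h_p|=O(n^2)$.

For the lower bound, fix a coset $\Lambda$ of $(2\mathbb Z)^2$. No ring of a pixel of $\Lambda$ meets $\Lambda$. We may therefore flip any subset of $\operatorname{Sim}(A)\cap\Lambda$, and the result is a blob with the same set $\operatorname{Sim}(A)\cap\Lambda$. These flips partition $\mathcal B$ into cubes.

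On each cube the free pixels are independent. Their log-odds are $h_p$ under $\pi$ and $\beta h_p$ under $\pi_\beta$. Let $\kappa(h)$ be the relative entropy of the Bernoulli law with log-odds $h$ with respect to the one with log-odds $\beta h$. It is positive unless $h=0$.

The chain rule for relative entropy, averaged over the four cosets, gives

$$D\ge\tfrac14\,\pi(V),\qquad V(A)=\sum_{p\in\operatorname{Sim}(A)}\kappa(h_p).$$

Given $T$, the variables $\kappa(h_p)$ are independent. Each exceeds a fixed positive number with probability bounded below. By Theorem 3, $V(T)\ge c_1n^2$ with probability tending to 1, for some $c_1>0$.

Given the counts, $T$ has law $\pi$. So $\pi\{V\ge c_1n^2\}\ge1/2$ with probability tending to 1, and then $D\ge c_1n^2/8$.

(b) Apply (7) with $u=(1-\delta/2)D$. For large $n$, all states of the run have $\ell<u$ with probability at least $1-e^{-n}$.

By (1), $\ell$ is an affine function of the pixel indicators. Hence, for every choice of weights,

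$$(\beta-1)\sum_ph_p(\hat\theta_p-\theta_p)=D-\sum_jw_j\ell(\xi_j)\ge\delta D/2.$$

Now use the Cauchy–Schwarz inequality, $D\ge cn^2$ and $\sum_ph_p^2=O(n^2)$. ∎

*Remark:* For $\beta=2$, the last display also gives the direction of the error. The run overestimates the posterior mean loglikelihood by an amount of order $n^2$.

### 7.3. The Threshold

**THEOREM 5.** *Let $\beta>0$ and $\varepsilon\in(0,1)$. There is a constant $L$ such that, for large $n$, a random scene has the following properties with probability at least $1-\varepsilon$.*

*(a) There is a set of blobs of posterior probability at least $1-\varepsilon$ that a run of length $k\le e^{D-Ln}$ visits with probability at most $\varepsilon$.*

*(b) For a run of length $k\ge e^{D+Ln}$ and every $f:\mathcal B\to[0,1]$, the estimate (4) satisfies $\mathbb E|\hat f-\pi(f)|\le\varepsilon$.*

*Proof.* We first show that $\ell$ concentrates. Choose an affine function $\varphi$ such that $\varphi(y_p)$ has mean 0 when $p\notin T$, and has the same mean as $h_p$ when $p\in T$. This is possible because $\lambda_0\ne\lambda_1$.

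Given $T$, the difference $H(T)-\sum_p\varphi(y_p)$ is a sum of $n^2$ independent centered terms of bounded variance. The posterior mean is the best mean-square predictor of $H(T)$ from the counts, so

$$\mathbb E\operatorname{Var}_\pi(H)\le\mathbb E\Big(H(T)-\sum_p\varphi(y_p)\Big)^2=O(n^2).$$

By the inequalities of Markov and Chebyshev, there is an $L_0$ such that, with probability at least $1-\varepsilon/2$,

$$\pi(G)\ge1-\varepsilon/24,\qquad G=\{|\ell-D|\le L_0n\}.$$

Assume this and the conclusions of Lemma 5, and take $L=L_0+2C_0+1$. Part (a) follows from (7), with the set $G$.

For (b), put $r=\pi/\mu$, which is proportional to $1/q$. Let

$$I(f)=\frac1k\sum_jE_j\,r(\xi_j)f(\xi_j).$$

Then $\hat f=I(f)/I(1)$ lies in $[0,1]$, so

$$|\hat f-\pi(f)|\le|I(f)-\pi(f)|+|I(1)-1|.\tag{9}$$

On $G$ we have $r\le r_*=e^{D+(L_0+C_0)n}$. Thus $g=rf\mathbf 1_G$ satisfies $\mu(g^2)\le r_*\mu(r)=r_*$.

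Suppose first that the chain is stationary. Conditioning on the states and using Theorem 1(b), together with $\gamma\le2$, gives

$$\operatorname{Var}I(f\mathbf 1_G)\le\frac{r_*}k+\frac{2r_*}{k\gamma}\le\frac{4r_*}{k\gamma}\le4e^{-n}.$$

The quantity $I(f\mathbf 1_{G^c})$ is nonnegative and has mean $\pi(f\mathbf 1_{G^c})\le\varepsilon/24$. Hence

$$\mathbb E|I(f)-\pi(f)|\le\varepsilon/12+2e^{-n/2}.$$

This also applies to $f=1$. By Lemma 5, replacing the stationary chain by a run multiplies expectations of nonnegative quantities by at most 3. So (9) has expectation at most $\varepsilon/2+12e^{-n/2}\le\varepsilon$. ∎

*Remark:* For $\beta=1$ we have $\ell=0$ and $D=0$, and the concentration step is unnecessary. Thus $e^{O(n)}$ jumps suffice for every true blob, with probability at least $1-e^{-n}$ over the counts.

## 8. Conclusions

For known, distinct Poisson intensities and scenes drawn from the uniform prior, we have shown the following.

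1. After burn-in, the conditional-Gibbs sampler needs $\exp(D\pm O(n))$ jumps, with $D$ of order $n^2$. Up to the constant in the exponent, this is the cost of listing every blob. No reweighting of the visited states avoids it.
2. Among the rates (2), only the square-root rates escape this bound. They need at most $e^{O(n)}$ jumps.

The results are asymptotic, and the constants are far from practical values. The order $n^2$ reflects the roughness of a typical blob, and we do not claim it for smooth targets or for priors that penalize boundary length. We have also not treated intensities estimated from the data, for which the loglikelihood is no longer a sum over pixels.
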